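\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}

\title{Where to Measure the Gradient Norm in PAC-Bayesian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian classes, PAC-Bayesian bounds can be stated in terms of the average squared gradient of the loss with respect to its input. Existing bounds of this kind also need a bound on the loss or an assumption on its tails. We ask at which inputs the gradient must be measured for it to suffice on its own. The answer is at noisy copies of the training points, whose correlation with the originals is uniform on $[0,1]$. This gives a bound with the optimal constant for every integrable, locally Lipschitz loss. We prove that no other random perturbation of the training points attains this constant, in any dimension. We also compute the exact dimension-free constant of every scheme that rescales a point and adds Gaussian noise. It is infinite for the training points themselves, for fresh data, and for any finite set of noise levels, even when the loss is a bounded ReLU network with a Gaussian prior.
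\end{abstract}

\section{Introduction}

The sensitivity of a network to its input is a common proxy for its ability to generalize. Worst-case sensitivity is pessimistic, and \citet{bartlett} asked for bounds that use an average instead. \citet{gat} gave a PAC-Bayesian bound of this type for Gaussian classes. The gradient does not act alone in their bound. It is multiplied by $e^b$, where $b$ bounds the risk of every model. In addition, the inverse temperature $\lambda$ cannot exceed the sample size, and the labels must be balanced. \citet{casado} avoid these restrictions by assuming that the mean squared gradient is a sub-Gaussian variance proxy for the loss.

An average requires a distribution. These bounds average over fresh data, while gradient regularizers average over the training set. In this work we treat that choice as the unknown: \emph{at which inputs must the gradient be measured so that it controls the generalization gap with no further assumption on the loss?}

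Neither usual choice works. A loss can be flat at the training points, flat on nearly all test points, and steep in between. We therefore measure the gradient on the way from one to the other. Each standardized training point $z$ is replaced by $\rho z+\sqrt{1-\rho^2}\,\xi$, where $\xi$ is standard Gaussian and $\rho$ is uniform on $[0,1]$. For a fixed model, the resulting statistic is an unbiased estimate of the gradient norm of \citet{gat}. For a learned model, it also records the steep region that the other two averages miss.

\textbf{Our contributions:} (1) We prove a PAC-Bayesian bound in terms of this statistic. It holds for all $\lambda>0$, with no bound on the loss or its gradient and with the factor $e^b$ replaced by $1$ (Theorem~\ref{thm:main}). (2) We show that among all Markov kernels, in each dimension, ours is the only one for which this bound holds (Theorem~\ref{thm:unique}). (3) We find the exact dimension-free constant of every perturbation $\rho z+s\xi$ with random $(\rho,s)$. Any smaller constant fails by a margin that does not vanish with the sample size (Theorem~\ref{thm:schedule}). (4) We extend the bound to estimated class parameters and to strongly log-concave classes (Section~\ref{sec:ext}).

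\section{Background}

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be drawn i.i.d.\ from $D$. The label takes finitely many values, with probabilities $D_y>0$. Given $y$, the input $x\in\R^d$ has law $\N(\mu_y,\Sigma_y)$ with $\Sigma_y\succ0$. A \emph{loss} is a measurable real function $\ell(w,x,y)$ that, for each $w$ and $y$, is locally Lipschitz in $x$ and has a finite class risk $L_y(w)=\E[\ell(w,x,y)\mid y]$. Gradients are taken in the input, and are set to zero where they do not exist. We write
\[
L_D(w)=\sum_yD_yL_y(w),\qquad L_S(w)=\frac1m\sum_i\ell(w,x_i,y_i),\qquad \bar L(w)=\frac1m\sum_iL_{y_i}(w).
\]
Input gradients cannot detect a loss that depends on the label alone, so we bound $\bar L-L_S$. If all classes have the same risk, as under the balance assumption of \citet{gat}, then $\bar L=L_D$. Otherwise, suppose that $\ell\ge0$ and that there are $n_0$ labels, and put $\epsilon_0=\sqrt{2\log(n_0/\delta)/(m\min_yD_y)}$. By the Chernoff bound, with probability at least $1-\delta$ each label $y$ occurs at least $(1-\epsilon_0)mD_y$ times. Then $(1-\epsilon_0)L_D\le\bar L$ for all $w$ at once, and no divergence term is paid.

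\subsection{PAC-Bayesian bounds}

Let $p$ be a prior on the parameters, chosen before seeing $S$. We consider posteriors $q$ under which the risks above are integrable. PAC-Bayesian bounds rest on the change of measure inequality (see, e.g., \citealp{alquier})
\begin{equation}\label{eq:dv}
\E_q[\varphi]\le KL(q\|p)+\log\E_p[e^{\varphi}].
\end{equation}
Our point of departure is the following result.

\begin{theorem}[\citealp{gat}]\label{thm:gat}
Let each $\Sigma_y\preceq\sigma^2I$ be diagonal. Let the loss be smooth, nonnegative and balanced across labels, with $L_D(w)\le b$ and $\E_D\|\nabla\ell(w,x,y)\|^2\le g$ for all $w$. For $0<\lambda\le m$, with probability at least $1-\delta$, every $q$ satisfies
\[
\E_q[L_D-L_S]\le\frac{\lambda}{2m}\,e^b\sigma^2g+\frac{KL(q\|p)+\log(1/\delta)}{\lambda}.
\]
\end{theorem}

\subsection{Entropy along the Ornstein--Uhlenbeck flow}

Let $\gamma=\N(0,I)$ and $\gamma_v=\N(v,I)$. For $|\rho|\le1$ define
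\[
T_\rho h(z)=\E_{\xi\sim\gamma}\,h\big(\rho z+\sqrt{1-\rho^2}\,\xi\big).
\]
This operator preserves $\gamma$ and is symmetric on $L^2(\gamma)$. The next lemma collects the standard facts behind the semigroup proof of the log-Sobolev inequality \citep{bgl,otto}.

\begin{lemma}\label{lem:flow}
Let $h$ be a probability density with respect to $\gamma$, bounded between two positive constants. For $0<\rho<1$ put $h_\rho=T_\rho h$ and $J(\rho)=\rho^{-2}\,\E_\gamma[\|\nabla h_\rho\|^2/h_\rho]$. Then $J$ is nondecreasing, and
\[
\ent[h]\triangleq\E_\gamma[h\log h]=\int_0^1\rho J(\rho)\,d\rho .
\]
For bounded Lipschitz $f$ and $H(\rho)=\E_\gamma[h\,T_\rho\|\nabla f\|^2]$,
\[
\E_\gamma[fh]-\E_\gamma[f]\le\int_0^1\sqrt{J(\rho)H(\rho)}\,d\rho .
\]
\end{lemma}
\begin{proof}
For $0<\theta<1$ we have $\nabla h_{\theta\rho}=\theta\,T_\theta\nabla h_\rho$. By Cauchy--Schwarz,
$\|\nabla h_{\theta\rho}\|^2/h_{\theta\rho}\le\theta^2\,T_\theta(\|\nabla h_\rho\|^2/h_\rho)$.
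Integrating against $\gamma$ gives $J(\theta\rho)\le J(\rho)$.

For $\rho<1$, the function $h_\rho$ is smooth with bounded spatial derivatives, and $\rho\,\partial_\rho h_\rho=z\cdot\nabla h_\rho-\Delta h_\rho$. Gaussian integration by parts gives
\[
\E_\gamma[u\,\partial_\rho h_\rho]=\rho^{-1}\E_\gamma\langle\nabla u,\nabla h_\rho\rangle
\quad\text{for Lipschitz }u.
\]
With $u=1+\log h_\rho$, this says that $\frac{d}{d\rho}\ent[h_\rho]=\rho J(\rho)$. With $u=f$, Cauchy--Schwarz and the symmetry of $T_\rho$ give $\frac{d}{d\rho}\E_\gamma[fh_\rho]\le\sqrt{J(\rho)H(\rho)}$. Integrate both over $(0,1)$, using that $h_\rho$ tends in $L^2(\gamma)$ to $1$ as $\rho\to0$ and to $h$ as $\rho\to1$.
\end{proof}

\section{PAC-Bayesian bounds with noisy gradients}

Standardize the data by setting $z_i=\Sigma_{y_i}^{-1/2}(x_i-\mu_{y_i})$ and $\ell_{w,y}(z)=\ell(w,\mu_y+\Sigma_y^{1/2}z,y)$. A \emph{probe} is a kernel $K(z,\cdot)$ of positive measures on $\R^d$ with bounded total mass. It specifies where the gradient is measured, given a training point $z$. Write $Kh(z)=\int h(z')K(z,dz')$ and
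\[
G_K(w)=\frac1m\sum_{i=1}^m\big(K\|\nabla\ell_{w,y_i}\|^2\big)(z_i)\in[0,\infty].
\]
We call $K$ \emph{valid} if for all Gaussian classes, losses and priors, and all $m\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $q$ satisfies
\begin{equation}\label{eq:valid}
\E_q[\bar L-L_S]\le\frac{\lambda}{2m}\,\E_q[G_K]+\frac{KL(q\|p)+\log(1/\delta)}{\lambda}.
\end{equation}

Many natural probes have the form $K_\kappa h(z)=\int\E_\xi\,h(\rho z+s\xi)\,\kappa(d\rho,ds)$, where $\kappa$ is a finite measure on $\R\times[0,\infty)$. We call $\kappa$ a \emph{schedule}, and write $G_\kappa$ for $G_{K_\kappa}$. Let $\kappa^\circ$ be the restriction of $\kappa$ to $\{\rho^2+s^2=1\}$, viewed as a measure in $\rho\in[-1,1]$. Let $k$ be the density of the absolutely continuous part of $\kappa^\circ$. With the convention $1/0=\infty$, define
\begin{equation}\label{eq:c}
c(\kappa)=\sup_{0\le r<1}\ \frac1{1-r^2}\int_r^1\frac{d\rho}{k(\rho)} .
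\end{equation}
We first reduce validity to an inequality for a single Gaussian vector. We then prove that inequality when $c(\kappa)\le1$.

\medskip\noindent\textbf{1) Reduction to one sample:} For a $\gamma$-integrable, locally Lipschitz $f$, put
\[
Z_K[f]=f-\E_\gamma f-\tfrac12K\|\nabla f\|^2 .
\]

\begin{lemma}\label{lem:reduce}
(a) If $\E_\gamma e^{Z_K[f]}\le1$ for all such $f$, then $K$ is valid. Moreover, for each fixed $\tau>0$, with probability at least $1-\delta$ every $q$ satisfies
\begin{equation}\label{eq:sqrt}
\big|\E_q[\bar L-L_S]\big|\le\sqrt{\frac{2(\E_q[G_K]+\tau)}{m}\Big(KL(q\|p)+\log\frac1\delta+\frac12\log\Big(1+\frac{\E_q[G_K]}{\tau}\Big)\Big)} .
\end{equation}
(b) If $K$ is valid, even just for bounded $C^1$ losses, then $\E_\gamma e^{Z_K[f]}\le1$ for every Lipschitz $f\in C^1$.
\end{lemma}
\begin{proof}
(a) For real $\lambda\ne0$ put $\varphi_\lambda=\lambda(\bar L-L_S)-\frac{\lambda^2}{2m}G_K$. Then $\varphi_\lambda(w)=\sum_iZ_K[-\frac\lambda m\ell_{w,y_i}](z_i)$. Given the labels, the $z_i$ are independent with law $\gamma$. Hence $\E_Se^{\varphi_\lambda(w)}\le1$ for each $w$. By Markov's inequality, $\E_pe^{\varphi_\lambda}\le1/\delta$ with probability at least $1-\delta$, and \eqref{eq:dv} gives \eqref{eq:valid}.

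For \eqref{eq:sqrt} we use the method of mixtures \citep{pena,ks}. Draw $\lambda\sim\N(0,m/\tau)$. With probability at least $1-\delta$ we have $\E_\lambda\E_pe^{\varphi_\lambda}\le1/\delta$. On this event, \eqref{eq:dv} shows that every $q$ with $\bar G=\E_q[G_K]<\infty$ satisfies
\[
\frac{e^{KL(q\|p)}}{\delta}\ge\E_\lambda e^{\E_q[\varphi_\lambda]}=\sqrt{\frac{\tau}{\bar G+\tau}}\,\exp\Big(\frac{m\,(\E_q[\bar L-L_S])^2}{2(\bar G+\tau)}\Big).
\]
Taking logarithms gives \eqref{eq:sqrt}.

(b) Suppose first that $f$ is also bounded, and put $Z=Z_K[f]$. Take one class $\gamma$, one hypothesis with loss $\sup f-f$, and $\lambda=m$. Then \eqref{eq:valid} says that $\Pb(\sum_iZ(z_i)>t)\le e^{-t}$ for all $t>0$. Hence $(\E_\gamma e^{\theta Z})^m\le1/(1-\theta)$ for $0<\theta<1$. Let $m\to\infty$ and then $\theta\to1$. For unbounded $f$, apply this to $n\tanh(f/n)$, whose gradient norm is at most $\|\nabla f\|$ everywhere, and use Fatou's lemma.
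\end{proof}

\noindent\textbf{2) Exponential inequality:} The log-Sobolev inequality follows from Lemma~\ref{lem:flow} by bounding $J$ by its value at the end of the flow. We instead keep the whole function $J$, and pair each of its values with the gradient at the same noise level.

\begin{lemma}\label{lem:exp}
If $c(\kappa)\le1$, then $\E_\gamma e^{Z_{K_\kappa}[f]}\le1$ for every integrable, locally Lipschitz $f$, in every dimension.
\end{lemma}
\begin{proof}
Discarding part of $\kappa$ can only increase $Z_{K_\kappa}[f]$. We may therefore replace $K_\kappa$ by $K=\int_0^1T_\rho\,k(\rho)\,d\rho$. Note that $0<k<\infty$ almost everywhere on $(0,1)$.

Let $f$ be bounded and Lipschitz. Then $Z=Z_K[f]$ is bounded, so Lemma~\ref{lem:flow} applies to $h=e^Z/\E_\gamma e^Z$. Using $\sqrt{JH}\le\frac12kH+\frac12J/k$, we get
\begin{align*}
\log\E_\gamma e^Z&=\E_\gamma[hZ]-\ent[h]
\le\int_0^1\Big(\sqrt{JH}-\frac{kH}2\Big)d\rho-\int_0^1\rho J\,d\rho\\
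&\le\frac12\int_0^1\frac Jk\,d\rho-\frac12\int_0^12\rho J\,d\rho .
\end{align*}
Since $J$ is nondecreasing, each nonempty set $\{J>t\}$ is an interval with right endpoint $1$. The condition $c(\kappa)\le1$ says that $\int1/k\le\int2\rho$ over every such interval. Integrating over $t>0$ gives $\int J/k\le\int2\rho J<\infty$. Hence $\log\E_\gamma e^Z\le0$.

For general $f$, put $\psi_n(z)=(n-\|z\|/n)_+$ and $f_n=\max(-\psi_n,\min(f,\psi_n))$. Then $f_n$ is Lipschitz with compact support, $|f_n|\le|f|$, and $f_n\to f$ pointwise. Also $\|\nabla f_n\|^2\le\|\nabla f\|^2+n^{-2}$ almost everywhere. Each measure $K(z,\cdot)$ is absolutely continuous, so $\liminf_nZ_K[f_n]\ge Z_K[f]$. Fatou's lemma finishes the proof.
\end{proof}

We can now state the bound. Let $U=\int_0^1T_\rho\,d\rho$. In the original coordinates,
\begin{equation}\label{eq:GU}
G_U(w)=\frac1m\sum_{i=1}^m\int_0^1\E_\xi\Big\|\Sigma_{y_i}^{1/2}\nabla\ell\Big(w,\ \mu_{y_i}+\rho(x_i-\mu_{y_i})+\sqrt{1-\rho^2}\,\Sigma_{y_i}^{1/2}\xi,\ y_i\Big)\Big\|^2d\rho .
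\end{equation}

\begin{theorem}\label{thm:main}
The bounds \eqref{eq:valid} and \eqref{eq:sqrt} hold with $G_K=G_U$, for every loss and in every dimension.
\end{theorem}
\begin{proof}
Here $k=1$ on $[0,1]$, so $c(\kappa)=\sup_r1/(1+r)=1$. Apply Lemmas~\ref{lem:exp} and~\ref{lem:reduce}(a).
\end{proof}

Since $U$ preserves $\gamma$, we have $\E_SG_U(w)=\E_D\|\Sigma_y^{1/2}\nabla\ell\|^2$, which is at most $\sigma^2g$ in the setting of Theorem~\ref{thm:gat}. Compared with that theorem, the factor $e^b$, the limit $\lambda\le m$ and the supremum over $w$ are gone. In exchange, the gradient term depends on the sample, and for a learned model it may exceed its mean. The next two subsections show that this dependence cannot be avoided.

\subsection{Arbitrary probes}

One might hope for a better probe, for example one that uses heavy-tailed noise or is adapted to the dimension. There is none, even for $d=1$.

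\begin{theorem}\label{thm:unique}
Fix $d\ge1$, and let $K$ be a probe with $K(z,\R^d)\le1$ for all $z$. If $K$ is valid, even just for bounded $C^1$ losses, then $K(z,\cdot)=U(z,\cdot)$ for almost every $z$.
\end{theorem}
\begin{proof}
Fix $v\ne0$. Lemma~\ref{lem:reduce}(b) with $f(z)=\langle v,z\rangle$ gives $\E_{\gamma_v}\exp(\frac12\|v\|^2(1-K1))\le1$. Hence $K1=1$ almost everywhere, and linear functions attain equality.

We now perturb them. Take $\varphi\in C_c^\infty$ and $f(z)=\langle v,z\rangle+t\varphi(z)$, and write $\partial_v\varphi=\langle v,\nabla\varphi\rangle$. Lemma~\ref{lem:reduce}(b) gives
\[
\E_{\gamma_v}\exp\Big(t\big(\varphi-\E_\gamma\varphi-K\partial_v\varphi\big)-\frac{t^2}2K\|\nabla\varphi\|^2\Big)\le1\qquad\text{for all }t\in\R,
\]
with equality at $t=0$. All functions in the exponent are bounded, so we may differentiate at $t=0$, where the derivative must vanish. Therefore
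\[
\E_{\gamma_v}[K\partial_v\varphi]=\E_{\gamma_v}\varphi-\E_\gamma\varphi=\int_0^1\E_{\gamma_{\rho v}}[\partial_v\varphi]\,d\rho=\E_{\gamma_v}[U\partial_v\varphi].
\]
The last step uses that $T_\rho$ sends the law $\gamma_v$ to $\gamma_{\rho v}$.

Thus the finite signed measure $\zeta=\gamma_vK-\gamma_vU$ annihilates $\partial_v\varphi$ for every $\varphi\in C_c^\infty$. It follows that $\int\varphi(z+tv)\,\zeta(dz)$ is constant in $t$. This integral tends to $0$ as $t\to\infty$, by dominated convergence. Hence $\zeta=0$.

Consequently, for each $\varphi\in C_c^\infty$, the bounded function $u=K\varphi-U\varphi$ satisfies $\E_\gamma[e^{\langle v,z\rangle}u(z)]=0$ for all $v\ne0$. By uniqueness of the Laplace transform, $u=0$ almost everywhere. Letting $\varphi$ range over a countable, uniformly dense subset of $C_c^\infty$ proves the claim.
\end{proof}

In particular, the coefficient of $G_U$ in Theorem~\ref{thm:main} cannot be lowered.

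\subsection{Noise schedules}

Another probe may still become valid after multiplication by a constant. For schedules we determine this constant exactly.

\begin{theorem}\label{thm:schedule}
The probe $K_\kappa$ is valid in every dimension if and only if $c(\kappa)\le1$.

More precisely, let $c(\kappa)>1$ and $\epsilon>0$. There are constants $\alpha,\eta,C>0$ and a ReLU network $\phi:\R^{N'}\to[0,1]$ with the following property. Let $m\ge C$ and $d\ge Cm$. Take one class $\N(0,I_d)$, the loss $\ell(w,x)=\phi(wx)$, and the prior under which $w\in\R^{N'\times d}$ has i.i.d.\ $\N(0,1/d)$ entries. With probability at least $1-2e^{-m/2}$, some posterior $q$ has $KL(q\|p)\le\epsilon m$ and, for $\lambda=\alpha m$,
\[
\E_q[L_D-L_S]\ \ge\ \eta+\frac{\lambda}{2m}\E_q[G_\kappa]+\frac{KL(q\|p)}{\lambda}\ \ge\ \eta+\sqrt{\frac{2\,\E_q[G_\kappa]\,KL(q\|p)}{m}} .
\]
\end{theorem}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:exp} and~\ref{lem:reduce}(a). The second assertion is proved in Appendix~\ref{app}. It implies necessity, because $\log(1/\delta)/\lambda\to0$ as $m\to\infty$.
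\end{proof}

Since $c(t\kappa)=c(\kappa)/t$, the bound \eqref{eq:valid} holds with $tG_\kappa$ in every dimension exactly when $t\ge c(\kappa)$.

The counterexample explains the form of \eqref{eq:c}. Let the loss depend on the largest of about $e^{r^2A^2/2}$ Gaussian features, for large $A$. That maximum is typically near $rA$, and raising it to $A$ at one training point costs about $(1-r^2)A^2/2$ in divergence. After noise of correlation $\rho$ is added, the maximum is near $\max(\rho,r)A$. The loss can then place its slope at those levels $\rho\in(r,1)$ to which the schedule gives little weight. Points with $\rho^2+s^2\ne1$ do not help, since a network can recognize them by their norm and be flat there.

\subsection{Unknown parameters and non-Gaussian classes}\label{sec:ext}

The statistic \eqref{eq:GU} involves $\mu_y$ and $\Sigma_y$. Let $\widehat G(w)$ be the same expression with estimates $\hat\mu_y,\hat\Sigma_y$ in their place. These estimates may depend on $S$.

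\begin{proposition}\label{prop:plug}
Let $\epsilon>0$. Suppose that $\|\Sigma_y^{-1/2}(\hat\mu_y-\mu_y)\|\le\epsilon$ and $(1+\epsilon)\Sigma_y\preceq\hat\Sigma_y\preceq(1+2\epsilon)\Sigma_y$ for all $y$. Then $G_U(w)\le e^{(d+1)\epsilon}\,\widehat G(w)$ for every loss and every $w$.
\end{proposition}
\begin{proof}
Fix $i$ and $\rho<1$, and use coordinates in which $\Sigma_{y_i}=I$. Put $s^2=1-\rho^2$ and $v=(1-\rho)(\hat\mu_{y_i}-\mu_{y_i})$, so that $\|v\|^2\le\epsilon^2s^2$. Up to a common translation, the true and estimated noisy points have laws $\N(0,s^2I)$ and $\N(v,s^2\hat\Sigma_{y_i})$. We have $\|z-v\|^2\le(1+\epsilon)(\|z\|^2+\|v\|^2/\epsilon)$. Hence the first density divided by the second is at most
\[
(1+2\epsilon)^{d/2}\exp\Big(\frac{\|z-v\|^2/(1+\epsilon)-\|z\|^2}{2s^2}\Big)\le(1+2\epsilon)^{d/2}e^{\epsilon/2}\le e^{(d+1)\epsilon}.
\]
Finally, $\|\Sigma_y^{1/2}\nabla\ell\|\le\|\hat\Sigma_y^{1/2}\nabla\ell\|$.
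\end{proof}

With $n$ examples per class, the sample means and slightly inflated sample covariances meet these conditions with probability at least $1-\delta$, for $\epsilon=O(\sqrt{(d+\log(n_0/\delta))/n})$, provided this is at most $1$ \citep{vershynin}. For fixed $n_0$ and $\delta$ and for $n\gg d^3$, the gradient term is therefore fully empirical, with constant $1+o(1)$.

For a non-Gaussian law $\nu$, the analogue of $T_\rho$ is to add noise and then denoise, as in a diffusion model. Let $X\sim\nu$ and $O_t=tX+B_t$, where $B$ is an independent Brownian motion. Let $\nu_t$ be the conditional law of $X$ given $O_t$, and put $R_th(x)=\E[\nu_t(h)\mid X=x]$.

\begin{theorem}\label{thm:lc}
Let $\nu$ have density $e^{-V}$, where $V(x)-\|x\|^2/(2\sigma^2)$ is convex. Put $C_t=\sigma^2/(1+\sigma^2t)$ and $K=\int_0^\infty C_t^2R_t\,dt$. Then $\E_\nu\exp(f-\E_\nu f-\frac12K\|\nabla f\|^2)\le1$ for every integrable, locally Lipschitz $f$.
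\end{theorem}
\begin{proof}
The kernel $K$ is absolutely continuous and has mass $\sigma^2$. By the truncation in Lemma~\ref{lem:exp}, we may assume that $f$ is bounded and Lipschitz. The martingale $M_t=\nu_t(f)$ starts at $\E_\nu f$ and converges to $f(X)$, since $O_t/t\to X$. By the filtering equation of stochastic localization \citep{eldan,eam}, $M$ is continuous and $d\langle M\rangle_t=\|\cov_{\nu_t}(f,x)\|^2dt$.

The law $\nu_t\propto e^{\langle O_t,x\rangle-t\|x\|^2/2}\nu$ is $C_t^{-1}$-strongly log-concave. It therefore satisfies $\mathrm{Var}_{\nu_t}(u)\le C_t\,\nu_t(\|\nabla u\|^2)$ for Lipschitz $u$ \citep{bl}. Applying this to $f$ and to linear functions, and using Cauchy--Schwarz, gives $\|\cov_{\nu_t}(f,x)\|^2\le C_t^2\,\nu_t(\|\nabla f\|^2)$. Since $\E\exp(M_\infty-M_0-\frac12\langle M\rangle_\infty)\le1$, we obtain
\[
\E\exp\Big(f(X)-\E_\nu f-\frac12\int_0^\infty C_t^2\,\nu_t(\|\nabla f\|^2)\,dt\Big)\le1 .
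\]
Jensen's inequality, conditionally on $X$, completes the proof.
\end{proof}

The proof of Lemma~\ref{lem:reduce}(a) now gives \eqref{eq:valid} and \eqref{eq:sqrt} for strongly log-concave classes, with one such kernel per class. The gradient term has mean $\sigma^2\E_D\|\nabla\ell\|^2$. For $\nu=\gamma$ we have $R_t=T_{t/(1+t)}$, and hence $K=U$.

\section{Examples}

We report no experiments, since the constants can be found in closed form. Table~\ref{tab} lists them for several schedules of mass one.

\begin{table}[t]
\centering\small
\caption{The smallest factor $t$ for which $tG_\kappa$ gives a valid bound in every dimension. In the last four rows, $s=\sqrt{1-\rho^2}$ and $\rho\in[0,1]$.}\label{tab}
\begin{tabular}{llc}
\toprule
Where the gradient is measured & Schedule & $c(\kappa)$\\
\midrule
Fresh data & $(\rho,s)=(0,1)$ & $\infty$\\
Training points & $(\rho,s)=(1,0)$ & $\infty$\\
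Finitely many noise levels & $\kappa$ finitely supported & $\infty$\\
SmoothGrad points \citep{smilkov} & $\rho=1$ & $\infty$\\
Integrated-gradient path from $\mu_y$ \citep{sundararajan} & $s=0$ & $\infty$\\
Mixup with a fresh point of the same class \citep{zhang} & $s=1-\rho$ & $\infty$\\
\midrule
Uniform noise variance & $k=2\rho$ & $\infty$\\
Little weight near the training point & $k=\frac32\sqrt{1-\rho}$ & $\infty$\\
Cosine schedule \citep{nichol} & $k=2/(\pi\sqrt{1-\rho^2})$ & $\pi^2/8$\\
Uniform correlation & $k=1$ & $\mathbf 1$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Schedules that fail:} In the first six rows $k=0$, and the same is true of any mixture of them. The first row is consistent with Theorem~\ref{thm:gat}, because our counterexample has $\lambda>m$. For $k=2\rho$, the integral in \eqref{eq:c} diverges at $r=0$. For $k=\frac32\sqrt{1-\rho}$, the integral equals $\frac43\sqrt{1-r}$. It is finite for every $r$, but its ratio to $1-r^2$ is unbounded. Thus integrability of $1/k$ is not enough.

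\medskip\noindent\textbf{The cosine schedule:} Here $\rho=\cos\theta$ with $\theta$ uniform on $[0,\pi/2]$. The ratio of $1/k$ to $2\rho$ is decreasing, so the supremum in \eqref{eq:c} is attained at $r=0$. It equals $\frac\pi2\int_0^1\sqrt{1-\rho^2}\,d\rho=\pi^2/8$.

\medskip\noindent\textbf{Polynomial losses:} If the loss is a polynomial of degree $n$ in $x$, the integrand in \eqref{eq:GU} is a polynomial of degree at most $2n-2$ in $\rho$. The $n$-point Gauss--Legendre rule then computes the integral over $\rho$ exactly. Finitely many noise levels suffice for such losses, although they do not for ReLU networks.

\section{Related work}

The closest works are those of \citet{gat} and \citet{casado}. The latter assume that $\log\E e^{t(L_D-\ell)}\le\frac C2t^2\,\E\|\nabla\ell\|^2$ for all $t>0$, and derive a square-root bound in terms of the population gradient. The first row of Table~\ref{tab} shows that this assumption restricts the loss: it does not follow from Gaussianity with any dimension-free $C$. Our bound \eqref{eq:sqrt} has the same shape and needs no such assumption. Outside the PAC-Bayesian setting, \citet{wei} use Jacobian norms at the training points together with norms of weights and hidden layers. \citet{flat} use functional inequalities in parameter space, which leads to gradients in $w$.

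Other bounds for unbounded losses use the values of the loss. \citet{ks} obtain a self-normalized bound from a semi-empirical Efron--Stein variance, and \citet{hg} use supermartingales under a second moment assumption. These results cover general data and are not comparable to ours. Our passage from an exponential inequality to a PAC-Bayesian bound follows \citet{ks}.

In Gaussian analysis, exponential moments of $f$ are usually bounded by exponential moments of $\|\nabla f\|^2$ \citep{pisier,bg,ir,barki}. Lemma~\ref{lem:exp} instead subtracts a smoothed gradient inside the exponent, and needs no integrability of the gradient. Its proof adapts the interpolation of \citet{otto}, and its comparison of integrals against a monotone function is Hardy's lemma. The proof of Theorem~\ref{thm:lc} is the martingale method of \citet{ist}, followed by Jensen's inequality; \citet{pepin} gives related bounds in terms of gradients along a trajectory. The case $K=U$ of Lemma~\ref{lem:exp} is thus close to classical arguments, although we have not found it stated. We know of no earlier version of the uniqueness theorem or of the constant \eqref{eq:c}. The maximum of many features in our counterexample is modeled on the all-or-nothing phenomenon in Gaussian channels \citep{nz}.

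\section{Discussion and future work}

The input gradient controls generalization on its own, provided that it is measured at almost every noise level between a training point and a fresh one. Uniform correlation is the unique optimal way to do this, and \eqref{eq:c} gives the cost of any other schedule.

The bound has limitations. The probe depends on the class distributions, and Proposition~\ref{prop:plug} removes this dependence only when the sample is large relative to the dimension. The statistic is also an exact integral. Each backward pass gives an unbiased sample of it, but certifying a Monte Carlo estimate requires further information, such as a crude Lipschitz constant.

Two questions remain open. Theorem~\ref{thm:schedule} concerns dimension-free constants, and we do not know the best constant of a general schedule in a fixed dimension. We also do not know whether a log-Sobolev inequality for the data, without strong log-concavity, is enough for a dimension-free analogue of Theorem~\ref{thm:lc}.

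\appendix
\section{Proof of Theorem~\ref{thm:schedule}}\label{app}

Assume $c(\kappa)>1$, and fix $r\in[0,1)$ with $\int_r^1d\rho/k>1-r^2$.

\medskip\noindent\textbf{1) Choosing the slope:} We claim that there is a step function $a\ge0$ with finitely many steps, supported in some $[r',r'']\subset(r,1)$ and with no jump at an atom of $\kappa^\circ$, such that
\begin{equation}\label{eq:beta}
\beta\triangleq\int a\,d\rho-\frac12\int a^2\,d\kappa^\circ>\frac{1-r^2}2 .
\end{equation}
Let $E\subset(r,1)$ be a Borel set of full Lebesgue measure that is null for the singular part of $\kappa^\circ$. Put $a_n=\min(n,1/k)\mathbf 1_E$. Since $ka_n\le1$, the value of $\beta$ at $a_n$ is at least $\frac12\int a_n$, which increases to $\frac12\int_r^1d\rho/k$. So some $a_n$ satisfies \eqref{eq:beta}.

The functional $\beta$ is continuous on $L^2((r,1),d\rho+\kappa^\circ)$. In this space, $a_n$ can be approximated by nonnegative continuous functions with compact support. Those can be approximated uniformly by step functions whose jumps avoid the countably many atoms. This proves the claim.

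\medskip\noindent\textbf{2) A maximum of many features:} In this step, limits are taken as $A\to\infty$. Let $N=\lceil e^{r^2A^2/2}\rceil$ and $\alpha=A^2\int a$. For $u\in\R^N$ put $M(u)=\max_ju_j$ and
\[
F(u)=A^2\int_{-\infty}^{M(u)/A}a(t)\,dt,\qquad
Z=F-\E_\gamma F-\frac12\int T_\rho\|\nabla F\|^2\,\kappa^\circ(d\rho).
\]
Then $0\le F\le\alpha$, and $\|\nabla F\|^2=A^2a(M/A)^2$ almost everywhere. For $t>r$, the union bound gives
\begin{equation}\label{eq:max}
\Pb_\gamma(M\ge tA)\le2e^{-(t^2-r^2)A^2/2}.
\end{equation}
Taking $t=r'$ shows that $\E_\gamma F$ and $\E_\gamma\|\nabla F\|^2$ are exponentially small in $A^2$. So is $\E_\gamma Z=-\frac12\kappa^\circ([-1,1])\,\E_\gamma\|\nabla F\|^2$.

Let $\Ev$ be the event that one coordinate of $u$ lies in $(A,A+1]$ and all others are at most $A$. By \eqref{eq:max}, $\Pb(u_1\le A)^{N-1}\to1$. Hence
\[
\Pb(\Ev)=N\,\Pb(A<u_1\le A+1)\,\Pb(u_1\le A)^{N-1}=e^{-(1-r^2)A^2/2+o(A^2)}.
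\]
Condition on $\Ev$ and, by symmetry, on the large coordinate being $u_1$. The joint law of the other coordinates is then within $o(1)$ of the standard Gaussian in total variation.

Fix $\rho\in[-1,1]$ and let $u'=\rho u+\sqrt{1-\rho^2}\,\xi$. Then $u'_1/A\to\rho$ in probability. By \eqref{eq:max}, for each $t>r$ all other coordinates of $u'$ are below $tA$ with probability tending to one. If $\rho>r$, it follows that $M(u')/A\to\rho$ in probability. If $\rho\le r$, then $a(M(u')/A)=0=a(\rho)$ with probability tending to one. In both cases $a(M(u')/A)\to a(\rho)$ in probability whenever $a$ is continuous at $\rho$, which holds for $\kappa^\circ$-almost every $\rho$. Since $F=\alpha$ on $\Ev$, bounded convergence gives $\E[Z\mid\Ev]=\beta A^2+o(A^2)$.

Put $\theta=A^{-3}$ and $\Lambda=\log(1/\Pb(\Ev))$. The estimates above give
\begin{equation}\label{eq:omega}
\theta\big(\E[Z\mid\Ev]-\Lambda\big)+(1-\theta)\E_\gamma Z=\frac{\beta-(1-r^2)/2+o(1)}{A},
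\qquad\theta\Lambda=O(1/A).
\end{equation}
Fix $A>1$ so large that the first quantity is positive, $\theta\Lambda<\epsilon/2$, and $\alpha>1$.

\medskip\noindent\textbf{3) Removing the points off the circle:} For $v\in\R^n$ put
\[
b(v)=\sqrt{\pi/2}\,\frac{\|v\|_1}n,\qquad
F_n(u,v)=\min\Big\{F(u),\ \alpha\big(2-n^{1/4}|b(v)-1|\big)_+\Big\}.
\]
The function $F_n$ takes values in $[0,\alpha]$ and is computed by a ReLU network. Its Lipschitz constant is bounded uniformly in $n$.

Let $(u,v)$ be standard Gaussian, fix $(\rho,s)$, and let $(u',v')=\rho(u,v)+s\xi$. By Chebyshev's inequality, $b(v')=\sqrt{\rho^2+s^2}+O_{\Pb}(n^{-1/2})$. If $\rho^2+s^2=1$, then with probability tending to one $F_n$ coincides with $F$ near $(u',v')$. If $\rho^2+s^2\ne1$, then with probability tending to one $F_n$ vanishes near $(u',v')$. The case $(\rho,s)=(1,0)$ also gives $\E|F_n(u,v)-F(u)|\to0$. Bounded convergence with respect to $\kappa$ now yields
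\[
\E\big|Z_{K_\kappa}[F_n](u,v)-Z(u)\big|\to0\qquad\text{as }n\to\infty.
\]
We may therefore fix $n$ such that $Z'=Z_{K_\kappa}[F_n]$ satisfies
\[
\omega\triangleq\theta\big(\E[Z'\mid\Ev]-\Lambda\big)+(1-\theta)\E_\gamma Z'>0,
\]
where $\Ev$ constrains only $u$. Set $N'=N+n$ and $\phi=1-F_n/\alpha$. From now on, constants in $O(\cdot)$ may depend on these fixed objects, but not on $m$ or $d$.

\medskip\noindent\textbf{4) The posterior:} Let $X$ be the $m\times d$ matrix with rows $x_i$, and put $\Gamma=XX^\top/d$ and $\zeta=\sqrt{m/d}$. With probability at least $1-2e^{-m/2}$, all singular values of $X$ lie in $[\sqrt d-2\sqrt m,\sqrt d+2\sqrt m]$ \citep{ds}. Fix such a sample. For large $C$ we have $\|\Gamma-I\|=O(\zeta)$ and $\|\Gamma-I\|\le1/2$.

Let $\Xi=wX^\top$, whose $i$th column is $\Xi_i=wx_i$. Under the prior, the rows of $\Xi$ are independent with law $\N(0,\Gamma)$. Put $j=\lfloor\theta m\rfloor$. Let $Q$ be the law under which the columns of $\Xi$ are independent standard Gaussians, the first $j$ of them conditioned on $\Ev$. Define $q$ by drawing $\Xi\sim Q$, and then drawing $w$ from the prior conditioned on $\Xi$. Since $\E_Q\|\Xi\|_F^2=O(m)$, the chain rule gives
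\begin{equation}\label{eq:kl}
KL(q\|p)=j\Lambda+\frac{N'}2\log\det\Gamma+\frac12\E_Q\,\mathrm{tr}\big(\Xi(\Gamma^{-1}-I)\Xi^\top\big)=j\Lambda+O(m\zeta).
\end{equation}

Let $P$ be the orthogonal projection onto the span of the $x_i$. Then
\[
ww^\top=\Xi(d\,\Gamma)^{-1}\Xi^\top+w(I-P)w^\top .
\]
The first term has expected norm $O(m/d)$. Under the prior, $w(I-P)$ is independent of $\Xi$, so it has the same law under $q$. The second term is therefore $1/d$ times an $N'\times N'$ Wishart matrix with $d-m$ degrees of freedom. Hence
\begin{equation}\label{eq:ww}
\E_q\|ww^\top-I\|=O(m/d+d^{-1/2})=O(\zeta).
\end{equation}

For $\Sigma\succ0$ and $t\in\R^{N'}$ define
\[
Z_\Sigma(t)=F_n(t)-\E_\xi F_n(\Sigma^{1/2}\xi)-\frac12\int\E_\xi\big\|\Sigma^{1/2}\nabla F_n(\rho t+s\Sigma^{1/2}\xi)\big\|^2\,\kappa(d\rho,ds),
\]
so that $Z_I=Z'$. The total variation distance between $\N(0,\Sigma)$ and $\N(0,I)$ is $O(\|\Sigma-I\|)$, by Pinsker's inequality when $\|\Sigma-I\|\le1/2$ and trivially otherwise. Since $F_n$ and $\nabla F_n$ are bounded, it follows that $\sup_t|Z_\Sigma(t)-Z'(t)|=O(\|\Sigma-I\|)$.

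The matrix $w$ has full row rank almost surely, so $\nabla\ell(w,x)=-\alpha^{-1}w^\top\nabla F_n(wx)$. For $\lambda=\alpha m$, this gives the identity
\[
\lambda\big(L_D(w)-L_S(w)\big)-\frac{\lambda^2}{2m}G_\kappa(w)=\sum_{i=1}^mZ_{ww^\top}(\Xi_i).
\]
By \eqref{eq:ww}, the expectation of the right side under $q$ is $j\,\E[Z'\mid\Ev]+(m-j)\E_\gamma Z'+O(m\zeta)$. Subtracting \eqref{eq:kl} and dividing by $\lambda$, we obtain
\[
\E_q[L_D-L_S]-\frac\lambda{2m}\E_q[G_\kappa]-\frac{KL(q\|p)}\lambda=\frac{\omega+O(\zeta+1/m)}\alpha .
\]
Choose $C$ so large that the right side is at least $\eta=\omega/(2\alpha)$ and that \eqref{eq:kl} is at most $\epsilon m$. This proves the first inequality of the theorem. The second follows from the inequality of arithmetic and geometric means. \qed

\end{document}
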